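# The edge set of the Mumford–Shah model with total variation penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mumford–Shah model is also used with total variation in place of the Dirichlet integral, since this retains structures of low contrast. We ask what the edges of this model look like, and we answer the question for denoising of bounded data with a quadratic data term. In every dimension, minimizers with a closed edge set exist. In the interior of a planar domain, the edge set is, up to a null set, a locally finite union of Lipschitz arcs, and it branches only in triple junctions with angles of 120°. The smoothness assertion of the Mumford–Shah conjecture, however, fails: edges can have corners. These are never sharper than 120°, and every larger angle occurs. Edges do not fade out at a crack tip. Their contrast tends to a limit between 1 and 2π/3 times the detection threshold, and both constants are sharp. The bounds come from a complete description of the planar minimal cones by convex sets of diameter at most one. The results carry over to bounded minimizers of linear inverse problems with bounded backprojected residual.

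Keywords: Mumford–Shah functional, truncated total variation, free discontinuity problem, crack tip, regularity, calibration

## 1. Introduction

A Mumford–Shah reconstruction consists of an image $u$ and a set of edges $C$. For data $f$ on a bounded open set $\Omega\subset\mathbb R^n$, the two are obtained from

$$\min_{u,C}\ \gamma\,\mathcal H^{n-1}(C)+\alpha\int_{\Omega\setminus C}|\nabla u|^q\,\mathrm dx+\int_\Omega(u-f)^2\,\mathrm dx. \tag{1}$$

Here $C$ is relatively closed, $\mathcal H^{n-1}$ is the Hausdorff measure, and $\alpha,\gamma>0$. Hohm, Storath and Weinmann [14] developed solvers for $q=2$ and for $q=1$. They use $q=1$ in their tomographic experiments, where the edge set serves as a segmentation, and they present triple junctions and crack tips as typical features of Mumford–Shah priors. This raises the question of which edge sets the model with $q=1$ can produce. For this exponent, the second term of (1) is read as the total variation $|Du|(\Omega\setminus C)$.

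For $q=2$, Mumford and Shah [19] conjectured that a planar edge set is a locally finite union of $C^1$ arcs, which end in crack tips or meet in threes at 120°. Existence of minimizers is due to De Giorgi, Carriero and Leaci [11], and the subsequent theory is presented in [5, 12]. Proofs of the conjecture have recently been given in the preprints [10, 20]. This theory rests on elliptic estimates for $u$ away from $C$, which are not available for $q=1$.

For $q=1$, earlier work concerns relaxation and approximation [2, 6] and algorithms [13–15]. In the plane, the problem is related to branched transport and urban planning; see [7] for the link with imaging, and [8, 17] for these models. Cherkashin and Petrov [9] proved that finite planar transport networks branch only in threes for a class of costs that includes the concave powers. Slepčev [21] found corners in the related average-distance problem, where the network is required to be connected. In (1), neither finiteness nor connectedness is given, and the edges interact with a continuum of level lines. To our knowledge, their local structure has not been determined.

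In this paper, we prove the following for $q=1$ and $f\in L^\infty(\Omega)$. As usual, redundant null sets are removed from $C$.

(i) Problem (1) has a solution for every $n\ge2$ (theorem 2.2).

(ii) The planar minimal cones are described completely by convex sets of diameter at most one and a sign condition (theorem 2.3).

(iii) For $n=2$, near each of its points, $C$ consists of one, two or three Lipschitz arcs issuing from that point. Their mutual angles are at least 120°. At a crack tip, the contrast tends to a limit in $[\frac\gamma\alpha,\frac{2\pi}3\frac\gamma\alpha]$ (theorem 2.8).

(iv) Every corner angle strictly between 120° and 180°, and every tip contrast in the interior of this interval, occurs in a unique minimizer for suitable bounded data on a disc (theorem 3.1).

Thus the finiteness assertion of the Mumford–Shah conjecture holds for $q=1$, while the $C^1$ assertion is false. Finiteness is the harder part. A jump of height $\gamma/\alpha$ costs the same whether or not it belongs to $C$, so a blow-up cannot distinguish an edge from a dashed line. We overcome this by showing that contrasts close to the threshold are rare, and by rerouting level lines. Among the classical tools, we use the monotonicity argument for one-dimensional varifolds [3], the closed polygon of forces at a branching point (see [9]), and calibrations [1, 16].

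Section 2 contains the structure theory. Section 3 contains the examples and the extension to inverse problems.

## 2. Structure of the edge set

We start with existence in any dimension (section 2.1). Afterwards we work in the plane. We classify the minimal cones in section 2.2, and show in section 2.3 that $C$ locally lies on at most three graphs. Sections 2.4–2.6 prepare the proof, given in section 2.7, that gaps in these graphs cannot accumulate. We use the standard theory of $BV$ functions [5]. The letter $c$ denotes positive constants that may change from line to line.

### 2.1. Existence of minimizers with a closed edge set

Let $q=1$, $n\ge2$ and $f\in L^\infty(\Omega)$. We divide $u$ and $f$ by $\gamma/\alpha$, and the functional by $\gamma$. With $\lambda=2\gamma/\alpha^2$, it becomes

$$\mathcal H^{n-1}(C)+|Du|(\Omega\setminus C)+\frac\lambda2\|u-f\|_2^2. \tag{2}$$

For $v\in BV$, let $J_v$ be the jump set and $[v]\ge0$ the jump height, also called the contrast. We define the energy measure

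$$\mu_v(A)=|Dv|(A\setminus J_v)+\int_{A\cap J_v}\min(1,[v])\,\mathrm d\mathcal H^{n-1}. \tag{3}$$

For Borel sets $A$ and $C'$ we have

$$\mu_v(A)\le\mathcal H^{n-1}(A\cap C')+|Dv|(A\setminus C'), \tag{4}$$

with equality for $C'=\{[v]\ge1\}$. The measure $\mu_v$ is the least upper bound of the variation measures of the truncations of $v$ to $[a,a+1]$, $a\in\mathbb Q$. Hence $v\mapsto\mu_v(A)$ is lower semicontinuous in $L^1$ for open $A$; see also [6].

By truncation and compactness, the relaxed functional

$$F(v)=\mu_v(\Omega)+\frac\lambda2\|v-f\|_2^2$$

has a minimizer, and every minimizer is bounded by $\|f\|_\infty$. We fix a minimizer $u$ and put

$$\mu=\mu_u,\qquad g=\lambda(u-f),\qquad \Lambda=2\lambda\|f\|_\infty,\qquad M=\max(1,2\|f\|_\infty).$$

Then $|g|\le\Lambda$ and $|Du|\le M\mu$. If $v-u$ has compact support in an open set $A$, comparison with the truncation of $v$ gives

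$$\mu_u(A)\le\mu_v(A)+\Lambda\|v-u\|_1. \tag{5}$$

Setting $v=0$ on a ball shows that $\mu(B_r(z))\le cr^{n-1}$.

**Lemma 2.1.** *Let $z_k\to z\in\Omega$, $r_k\to0$ and $u_k=u(z_k+r_k\,\cdot)$.*

*(i) A subsequence converges in $L^1_{\rm loc}(\mathbb R^n)$ to a function $u_0$ which satisfies (5) with $\Lambda=0$, and $\mu_{u_k}\to\mu_{u_0}$ weakly.*

*(ii) Suppose that $u_0$ takes values in $[a,a']$ on an open set $A$, where $a'-a<1$. Along this subsequence, $\operatorname{dist}(u_k,[a,a'])\to0$ in $L^\infty_{\rm loc}(A)$.*

**Proof.** The functions $u_k$ satisfy (5) with the constant $r_k\Lambda$ and are bounded in $BV_{\rm loc}$. So we may assume that $u_k\to u_0$ and $\mu_{u_k}\to\bar\mu\ge\mu_{u_0}$. Let $v-u_0$ have compact support. For almost every large $\rho$, the traces of $u_k$ on $\partial B_\rho$ converge along a subsequence. Gluing $v$ inside $B_\rho$ to $u_k$ outside yields $\bar\mu(B_\rho)\le\mu_v(B_\rho)$. This proves minimality, and $v=u_0$ gives $\bar\mu=\mu_{u_0}$.

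For (ii), fix a ball $B_{2\rho}\Subset A$ and $\varepsilon>0$ with $a'-a+3\varepsilon\le1$. For $0\le t\le\varepsilon$, let $v_t=\operatorname{dist}(u_k,[a-t,a'+t])$. Truncating $u_k$ to this interval lowers the energy measure by at least $(\varepsilon/M)|Dv_t|$. Indeed, the gain is at least $|Dv_t|$ outside $\{[u_k]\ge1\}$, and at least $\varepsilon\mathcal H^{n-1}$ on that set. Truncating only in $B_r$, we get for almost every $r<2\rho$

$$\frac\varepsilon M|Dv_t|(B_r)\le\int_{\partial B_r}v_t+r_k\Lambda\int_{B_r}v_t.$$

We apply the Sobolev inequality to $v_t1_{B_r}$, absorb the last term for large $k$, and average over the radius. This gives

$$\|v_t\|_{L^{n/(n-1)}(B_r)}\le\frac c{r'-r}\|v_t\|_{L^1(B_{r'})},\qquad r<r'\le2\rho.$$

Let $y_j$ be the integral of $v_{\varepsilon(1-2^{-j})}$ over $B_{\rho(1+2^{-j})}$. The inequalities of Hölder and Chebyshev yield De Giorgi's recursion $y_{j+1}\le c4^jy_j^{1+1/n}$, with $c$ independent of $k$. For large $k$, the value $y_0$ is so small that $y_j\to0$. Hence $v_\varepsilon=0$ on $B_\rho$. □

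Let $C_0=\{[u]\ge1\}$. From now on, the *edge set* $C$ is the support in $\Omega$ of the restriction of $\mathcal H^{n-1}$ to $C_0$.

**Theorem 2.2.** *The sets $C$ and $C_0$ agree up to an $\mathcal H^{n-1}$-null set, and $(u,C)$ minimizes (2). Every minimizer of (2) arises in this way, up to adding a null set to $C$. Moreover,*

$$\mathcal H^{n-1}(\{1\le[u]\le1+s\})\le2\lambda\|u\|_2^2\,s\qquad\text{for }0<s<\tfrac12. \tag{6}$$

**Proof.** Let $K$ be the set of points such that $u$ has essential oscillation at least one in each of their neighborhoods. It is relatively closed and contains $C_0$, so it contains $C$. Up to a null set, a point outside $C_0$ is a Lebesgue point or a jump point of height less than one. By lemma 2.1(ii), such a point is not in $K$. This proves the first assertion.

Put $V(v)=|Dv|(\Omega\setminus C)$. By (4), $u$ minimizes the convex functional $V+\frac\lambda2\|\cdot-f\|_2^2$. Since $V$ is a seminorm,

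$$V(v)+\int gv\ge0\quad\text{for all bounded }v\in BV(\Omega),\qquad V(u)+\int gu=0. \tag{7}$$

Consequently,

$$0\le F((1-2s)u)-F(u)=2\lambda s^2\|u\|_2^2-\int_C\big(1-(1-2s)[u]\big)_+\,\mathrm d\mathcal H^{n-1}.$$

The integrand is at least $s$ where $[u]\le1+s$. This proves (6).

Let $(v,C')$ have finite energy (2). Truncation at $\pm\|f\|_\infty$ strictly lowers the energy unless it leaves $v$ unchanged, so we may assume that $v$ is bounded. Then $v\in BV(\Omega)$, by the covering argument of [5, proposition 4.4]. The energy of $(v,C')$ equals

$$F(v)+\int_{C'}(1-[v])_+\,\mathrm d\mathcal H^{n-1}+\int_{J_v\setminus C'}([v]-1)_+\,\mathrm d\mathcal H^{n-1}.$$

Since $\{[v]=1\}$ is a null set for minimizers of $F$, by (6), the remaining assertions follow. □

### 2.2. Minimal cones and convex sets

From now on $n=2$. We rotate $Dv$ by 90° and regard it as a superposition of oriented level lines. We may remove a weighted family of curves from it and insert another family with the same total boundary. The result is the rotated gradient of $v+\omega$, where $\omega$ is the weighted winding number of the difference. Most of our competitors are built in this way.

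A *cone* is a function $u_0(re)=U(e)$ with $U\in BV(S^1)$. It is *minimal* if it satisfies (5) with $\Lambda=0$. Its energy measure is $\mathrm dr\otimes w$, where $w$ is obtained from $|DU|$ by truncating the atoms at one. A ray is *heavy* if $U$ jumps there by more than one, and *critical* if it jumps by exactly one. Both kinds are called *main rays*.

The *length measure* of a compact convex set $Q$ assigns to $I\subset S^1$ the length of the part of $\partial Q$ with outer normals in $I$. A segment is regarded as having two sides. By Minkowski's theorem, a finite measure $w$ on $S^1$ is a length measure if and only if $\int e\,\mathrm dw=0$.

**Theorem 2.3.** *A non-constant cone is minimal if and only if*

*(a) $w$ is the length measure of a convex set $Q$ of diameter at most one, and*

*(b) $Q$ is a segment, or $DU$ has only one sign outside the heavy rays.*

*A minimal cone has at most three main rays, and their mutual angles are at least 120°. It is constant on each of the two open quadrants adjacent to a main ray. If it has exactly one heavy ray, the jump across this ray is at most $2\pi/3$.*

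**Proof.** We first draw some consequences of (a). Main rays correspond to sides of $Q$ of length one. Two such sides share a vertex, because the diagonals of a convex quadrilateral are together longer than two opposite sides. They enclose an angle of at most 60°, so their normals differ by at least 120°. Hence there are at most three, and in case of three, $Q$ is an equilateral triangle.

If $Q$ has a unit side, it lies in the *arch* over this side. By this we mean the intersection of a half-plane with the two unit discs about the ends of the side. The arch has right angles at its base, so $w$ vanishes on the adjacent quadrants. It has perimeter $1+2\pi/3$, which bounds the perimeter of $Q$. If there is exactly one heavy ray, then $DU(S^1)=0$ shows that its jump is at most $w(S^1)-1\le2\pi/3$.

Now let $u_0$ be minimal. Take an arc $I\subset S^1$ and a unit vector $a$. We replace the unit radii with directions in $I$ by broken lines through $\varepsilon a$. By (4), their common segment costs at most $\varepsilon$, so

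$$w(I)\le\varepsilon+\int_I|e-\varepsilon a|\,\mathrm dw(e).$$

Letting $\varepsilon\to0$ gives $|\int_Ie\,\mathrm dw|\le1$. For $I=S^1$, the common segment has net weight zero, and we get $\int e\,\mathrm dw=0$. So $Q$ exists. Any difference of two extreme points of $Q$ is a rotation of some $\int_Ie\,\mathrm dw$. This proves (a).

Suppose that $DU$ has both signs outside the heavy rays. Take multiples of its positive and negative parts there with equal small mass. Couple them by the normalized product measure, and replace each pair of radii by a chord. This lowers the energy unless the two parts are concentrated at two antipodal points. If $Q$ had interior, it would then have two parallel sides, joined by two disjoint chains of unit sides. We have seen that this is impossible. This proves (b).

Conversely, assume (a) and (b), and let $h_Q$ be the support function of $Q$. We claim that $\nabla h_Q=p(u_0)$ for a 1-Lipschitz map $p:\mathbb R\to Q$. It suffices to define $p$ on the range of $U$ and to interpolate. The claim is clear for a segment. Otherwise there are one, two or three heavy rays.

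With one heavy ray, $U$ is monotone on the slit circle, and its increments are arc lengths on $\partial Q$. With three, $U$ has three values at mutual distances greater than one. With two, $U$ is constant on one of the two arcs between them. On the other arc it is monotone, and its increments are again arc lengths. It varies there by at most $\pi/3$, since $Q$ lies in a unit sector of opening 60°. So the constant value has distance greater than one from all other values. This proves the claim in each case.

We have $|p(t)-p(s)|\le\min(1,|t-s|)$. For every $v\in BV$, the chain rule therefore gives

$$Dp(v)=a\otimes\nu\ \mu_v\qquad\text{with }|a|\le1,\ |\nu|=1. \tag{8}$$

Also, $\operatorname{div}p(u_0)=\Delta h_Q=\mathrm dr\otimes w$. If $v-u_0$ has compact support in a ball $B$, then

$$\mu_v(B)\ge\operatorname{div}p(v)(B)=\operatorname{div}p(u_0)(B)=\mu_{u_0}(B).\qquad□$$

### 2.3. Blow-up at an edge point

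Let $E_t=\{u>t\}$. By (7) and the coarea formula, almost every $t$ satisfies

$$V(1_{E_t})+\int_{E_t}g=0. \tag{9}$$

We only use such levels. By (7) and (9), $E_t$ minimizes perimeter in $\Omega\setminus C$ up to a volume term with density bounded by $\Lambda$. Hence $\partial E_t\setminus C$ is an embedded $C^1$ curve [18], and by the first variation its curvature is at most $\Lambda$. We call its components *free arcs*.

**Proposition 2.4.** *Let $0\in C$.*

*(i) As $r\to0$, $u(r\,\cdot)$ converges in $L^1_{\rm loc}$ to a minimal cone $u_0$ with at least one main ray.*

*(ii) Near $0$, the set $C$ lies on graphs over the main rays. These start at $0$, and their Lipschitz constants on $[0,r]$ tend to zero with $r$.*

*(iii) For one of these graphs, let $G(x)$ be the measure of the set of abscissas in $(0,x)$ at which the graph is not in $C$. If the ray is heavy, then $G(x)=o(x)$.*

**Proof.** We begin with a monotonicity formula, following [3]. Let $\tau$ be the unit tangent to the level lines. Deforming $u$ by the flow of $X\in C_c^1(\Omega;\mathbb R^2)$ preserves jump heights. So (5) gives

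$$\Big|\int\tau\cdot\partial_\tau X\,\mathrm d\mu\Big|\le\Lambda M\int|X|\,\mathrm d\mu.$$

Let $\chi$ be smooth and non-increasing, with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Let $y$ be the position relative to a center $z$, with polar frame $e_r,e_\theta$. For $h$ positively one-homogeneous and smooth away from zero, put

$$A_h(z,r)=-\frac1r\int\chi'\Big(\frac{|y|}r\Big)(\tau\cdot e_r)(\tau\cdot\nabla h)\,\mathrm d\mu,\qquad N(z,r)=\int\chi\Big(\frac{|y|}r\Big)\frac{(\tau\cdot e_\theta)^2}{|y|}\,\mathrm d\mu.$$

For $s<r$, we test with $X=\zeta\nabla h$, where $\zeta=\chi(|y|/r)-\chi(|y|/s)$. We obtain

$$A_h(z,r)-A_h(z,s)=\int\zeta\,D^2h(\tau,\tau)\,\mathrm d\mu+O(r).$$

Here $|D^2h(\tau,\tau)|\le c_h(\tau\cdot e_\theta)^2/|y|$. For $h=|\cdot|$ we have $D^2h(\tau,\tau)=(\tau\cdot e_\theta)^2/|y|$ and $A_h\ge0$. It follows that $N(z,r)$ is finite and tends to zero with $r$, and that the limits $A_h(z,0+)$ exist. With $\Theta(z)=A_{|\cdot|}(z,0+)$,

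$$A_{|\cdot|}(z,r)=\Theta(z)+N(z,r)+O(r),\qquad|A_h(z,r)-A_h(z,0+)|\le c_h(N(z,r)+r). \tag{10}$$

Consider a limit as in lemma 2.1, and suppose that $N(z_k,jr_k)\to0$ for every $j$. Then the radial derivatives of $u_k$ tend to zero, by the Cauchy–Schwarz inequality. So the limit is a minimal cone, and by (10) its measure $w$ satisfies

$$\int h\,\mathrm dw=\lim A_h(z_k,r_k)=\lim A_h(z_k,0+). \tag{11}$$

In particular, all blow-ups at a fixed point $z$ are minimal cones with the same $w$, of mass $\Theta(z)$. A minimal cone without main rays has oscillation less than one, by theorem 2.3. For $z\in C$, lemma 2.1(ii) therefore shows that there is a main ray, and hence $\Theta(z)\ge2$. The same lemma shows that points of $C$ approach $z$ only in the directions of main rays.

To prove (ii), let $z_k\ne z_k'$ be points of $C$ which approach $0$ in the direction $e_1$ of a main ray, and let $r_k=|z_k-z_k'|$. It suffices to show that every limit of $(z_k'-z_k)/r_k$ is $\pm e_1$. This is clear along subsequences on which $r_k/|z_k|$ is bounded below. So assume that $r_k/|z_k|\to0$.

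After rescaling about $0$ by $|z_k|$, the energy measures converge near $\overline{B_{1/2}(e_1)}$ to length on the axis, and $\tau$ becomes parallel to it. Hence

$$A_h(z_k,|z_k|/2)\to h(e_1)+h(-e_1).$$

Since $\Theta(z_k)\ge2$, (10) yields $N(z_k,|z_k|/2)\to0$. By (10) and (11), every limit of $u(z_k+r_k\,\cdot)$ is a cone with $w=\delta_{e_1}+\delta_{-e_1}$. Lemma 2.1(ii) now gives the assertion.

To prove (i), it remains to show that the blow-up is unique. Between consecutive main rays, $U$ is monotone and $|DU|=w$. So it suffices to determine the value on a quadrant adjacent to a main ray. Consider the sector of this quadrant between the angles 10° and 50° from the ray. Its part in $B_r$ misses $C$ for small $r$.

Suppose that a free arc of level $t$ meets the bisector of the sector in $B_r$. Follow it in a direction with $\tau\cdot e_r\ge0$ until it leaves this part of the sector. If it leaves through $\partial B_r$, then $t$ lies in an interval of length $o(1)$ that depends only on $r$, by lemma 2.1(ii). Otherwise $e_r$ turns by 20° while $\tau$ turns by $O(r)$. Then $\tau\cdot e_r$ oscillates by a fixed positive amount. Since

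$$\frac{\mathrm d}{\mathrm ds}(\tau\cdot e_r)=\frac{(\tau\cdot e_\theta)^2}{|y|}+O(1),$$

the levels of this second kind have measure at most $cN(0,2r)$. So the levels which meet the bisector in $B_r$ have measure $o(1)$. If two blow-ups had different values on the sector, all intermediate levels would meet the bisector in every $B_r$. This proves (i).

For (iii), let the jump be $m>1$. Consider a thin rectangle about $[\delta,1]e_1$ for the function $u(x\,\cdot)$, and put $G_x=(G(x)-G(\delta x))/x$. By lemma 2.1(ii), the variation on a vertical slice is at least $m-o(1)$. So the energy in the rectangle is at least $(1-\delta-G_x)+(m-o(1))G_x$. It converges to $1-\delta$, whence $G_x\to0$. Since $\delta>0$ is arbitrary, (iii) follows. □

For the rest of section 2, we fix the point $0\in C$. A graph along which $C$ accumulates at $0$ is called a *branch*. By (iii), every heavy ray carries a branch. There is at least one branch, because $C$ has no isolated points. We work in a disc $B_R$ so small that $C\cap B_R$ lies on the branches and their Lipschitz constants are below $1/10$.

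When we consider a particular branch, we take its direction to be $e_1$ and write $z_x$ for its point with abscissa $x$. A *gap* is an interval $(a,b)$ such that $z_a,z_b\in C$ and $z_x\notin C$ for $a<x<b$.

### 2.4. Rerouting of level curves

The oriented boundary of a bounded planar set of finite perimeter is a countable sum of rectifiable Jordan curves whose lengths add up to the perimeter [4]. We apply this to $E_t\cap B_R$, choosing the decomposition measurably in $t$ by the measurable selection theorem. The components of these curves in $B_R$ are called *level curves*.

The *weight* of a family of subcurves is obtained by counting them on each level and integrating over $t$. By the coarea formula, the level curves through $z$ have weight $[u](z)$ for $\mathcal H^1$-almost every $z\in C\cap B_R$. We write $L(\xi)$ for the length of a curve $\xi$ outside $C$.

**Lemma 2.5.** *In the following replacements, the old and the new curves lie in $B_R$ and have the same total boundary, and $\omega$ is the winding number of their difference.*

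*(i) If finitely many subcurves $\xi_i$ of level curves are replaced by rectifiable curves $\beta_j$, then*

$$\sum L(\xi_i)\le\sum L(\beta_j)+\Lambda\|\omega\|_1. \tag{12}$$

*(ii) Let $S\subset C$ be a Borel set, and let $\Sigma$ be a segment or empty. Replace a measurable family of subcurves $\xi$, non-overlapping on each level, by a weighted family of polygonal curves $\beta$. Then*

$$\int\big(L(\xi)+\mathcal H^1(\xi\cap S)\big)\le\int_S([u]-1)\,\mathrm d\mathcal H^1+\mathcal H^1(\Sigma)+\int\operatorname{length}(\beta\setminus\Sigma)+\Lambda\|\omega\|_1. \tag{13}$$

**Proof.** For (i), insert $v=\sum1_{E_{t_i}}+\omega$ in (7), where $t_i$ is the level of $\xi_i$. Then use (9) and

$$V(v)\le\sum V(1_{E_{t_i}})-\sum L(\xi_i)+\sum L(\beta_j).$$

For (ii), insert $v=u+\omega$ in (5), and use (4) with $C'=(C\setminus S)\cup\Sigma$. □

If a closed curve of length $\ell$ stays within distance $d$ of a line, then $\|\omega\|_1\le\ell d$. A curve of length $\ell$ whose chord has length $\ell_0$ stays within $\frac12(\ell^2-\ell_0^2)^{1/2}$ of the line through the chord. So the winding number between the curve and its chord satisfies

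$$\Lambda\|\omega\|_1\le(\ell-\ell_0)+c\ell^3. \tag{14}$$

We record two properties of level curves. First, those of one level have total length at most $c\rho$ in any disc of radius $\rho$ in $B_R$. Outside $C$, this follows by removing the disc from $E_t$ in (7) and (9). On $C$, it follows from the bound on $\mu$.

Second, for small $R$ no level curve is closed. Indeed, from any point off the branches we can leave $B_R$ in one of at most three fixed directions without meeting a branch. So a closed level curve $\xi$ encloses an area of at most $6R\,L(\xi)$. By (12), $L(\xi)$ is at most $\Lambda$ times this area, which is impossible if $6R\Lambda<1$.

Thus all level curves are simple and run from $\partial B_R$ to $\partial B_R$. On each level, only finitely many of them meet $B_{R/2}$, and they cover $\partial E_t\cap B_{R/2}$.

### 2.5. A lower density bound

A lower bound for $\mu$ does not give one for the length of $C$, since the energy might be carried by jumps just below the threshold. We use (6) to exclude this.

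**Proposition 2.6.** *There is $\sigma>0$ such that $\mathcal H^1(C\cap B_r(z))\ge\sigma r$ whenever $z\in C$ and $|z|+r$ is sufficiently small.*

**Proof.** We first show a mean value inequality. Let $z\in C_0\cap B_{R/4}$ and $\rho<R/4$. Then

$$[u](z)-1\le c_1\Big(\frac I\rho+\rho^2\Big),\qquad\text{where }I=\int_{C\cap B_\rho(z)}([u]-1)\,\mathrm d\mathcal H^1. \tag{15}$$

Put $m=[u](z)$. For almost every $t$ between the two traces at $z$, a subcurve of level $t$ runs inside $B_\rho(z)$ from $z+\rho a_t$ through $z$ to $z+\rho b_t$. Here $a_t,b_t$ are unit vectors. We apply (13) to these curves with $S=C\cap B_\rho(z)$, and compare each half with its radius by (14). For any replacement of the radii, this gives

$$2\rho m\le I+\mathcal H^1(\Sigma)+\int\operatorname{length}(\beta\setminus\Sigma)+\Lambda\|\omega\|_1+c\rho^3, \tag{16}$$

where $\omega$ is now taken relative to the radii.

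As a first replacement, take the chords from $z+\rho a_t$ to $z+\rho b_s$ with weight $\mathrm dt\,\mathrm ds/m$. Let

$$Y=\frac1m\iint|a_t+b_s|^2\,\mathrm dt\,\mathrm ds.$$

We have $2-|b_s-a_t|\ge\frac14|a_t+b_s|^2$ and $\|\omega\|_1\le c\rho^2\sqrt Y$. So (16) implies $\rho Y\le c(I+\rho^3)$.

As a second replacement, keep the incoming radii. Lead the outgoing ones together along $\Sigma=[z,z+\rho\bar b/2]$, where $\bar b$ is the mean of the $b_t$, and from there straight to their endpoints. Since $m(1-|\bar b|^2)=\int|b_t-\bar b|^2\,\mathrm dt\le Y$, the Cauchy–Schwarz inequality gives

$$\int|b_t-\bar b/2|\,\mathrm dt\le\frac m2\sqrt{1+3Y/m}\le\frac m2+\frac34Y.$$

Again $\|\omega\|_1\le c\rho^2\sqrt Y$. Now (16) gives $\rho(m-1)/2\le I+c\rho Y+c\rho^3$, which proves (15).

Put $\sigma=1/(16c_1)$, and suppose that a small disc near $0$ satisfies $\mathcal H^1(C\cap B_r(z))\le\sigma r$. By the weak type inequality for the one-sided maximal function, there is $\varrho\in(r/2,r)$ with

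$$\mathcal H^1\big(C\cap B_\varrho(z)\setminus B_{\varrho-s}(z)\big)\le4\sigma s\qquad\text{for all }s>0.$$

Let $e^*$ be the essential supremum of $[u]-1$ on $C\cap B_\varrho(z)$. We apply (15) at almost every point of this set, with $\rho$ equal to its distance from $\partial B_\varrho(z)$. This gives $e^*\le8c_1\sigma e^*+c_1r^2$, that is, $e^*\le2c_1r^2$. By (6),

$$\mathcal H^1(C\cap B_{r/2}(z))\le c_2r^2.$$

If $r\le\sigma/(4c_2)$, every disc $B_{r/4}(y)$ with $y\in B_{r/4}(z)$ again satisfies our supposition. By induction, so do all concentric discs obtained by halving, and $C$ has density zero at $y$. Since $C$ is rectifiable, $\mathcal H^1(C\cap B_{r/4}(z))=0$. Hence $z\notin C$. □

### 2.6. Free arcs that end on a branch

A free arc is a *bridge* if it joins the two ends of a gap. We show that all other free arcs ending on a branch near $0$ are long and transversal.

**Lemma 2.7.** *There are $\kappa\in(0,1)$ and $r_1>0$ with the following property. A free arc with an endpoint $z_x$, $0<x<r_1$, is either a bridge, or it has length at least $r_1$ and leaves $z_x$ in a direction $\tau$ with $|\tau\cdot e_1|\le1-\kappa$.*

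We call arcs of the second kind *side arcs*, and $z_x$ their *foot*.

**Proof.** We need two observations. Note that free arcs become straight under blow-up, since their curvature is bounded.

(A) Let $z_k\in C$, $z_k\to0$ and $s_k\to0$. Suppose that $C\cap B_{s_k}(z_k)$ lies on a graph over the direction $e_1$ with Lipschitz constant $o(1)$. Then pieces of free arcs, rescaled about $z_k$ by $s_k$, cannot converge to $[-e_1,e_1]$. Otherwise we could reroute them along the graph. By (12) and proposition 2.6, this would give $2\le2-\sigma$.

(B) Call a main ray of $u_0$ *costless* for a given sense of travel if it is heavy, or if it is critical and the sense is opposite to the orientation of its level lines. Suppose that oriented pieces of free arcs, rescaled about $0$ by $s_k\to0$, converge to a segment from $Z$ to $Z'$. If travel from $X$ to $X'$ along a main ray is costless, then

$$|Z-Z'|\le|Z-X|+|X'-Z'|. \tag{17}$$

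For a heavy ray, this follows from (12) and proposition 2.4(iii). For a critical ray, we may assume $X,X'\ne0$ by continuity. Choose a level strictly between the values of $u_0$ on the two sides of the ray. By lemma 2.1(ii), its curves in a thin rectangle about $[X,X']$ stay within $o(1)$ of the ray. Their signed number of crossings with a transversal is one, counted in the orientation of the ray. So one of them runs from near $X'$ to near $X$. We apply (12) to this subcurve together with the free arc. Replacing them by segments close to $[Z,X]$ and $[X',Z']$ gives (17).

By theorem 2.3(b), two critical rays that are not opposite are both oriented inwards or both outwards. Hence, *if a path comes in along one main ray and goes out along another which is not opposite, one of its two legs is costless.*

Suppose now that the lemma fails. Then there are free arcs, none of them a bridge, with endpoints $P_k\to0$, $P_k\ne0$, on a branch. We may assume that either their lengths tend to zero, or their lengths are bounded below and their initial directions tend to $e_1$ or to $-e_1$.

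*Short arcs.* The other endpoint $P_k'$ also belongs to $C$. If it lies on the same branch, there is a point $z_k\in C$ strictly between $P_k$ and $P_k'$. If it lies on an opposite branch, take $z_k=0$; there is then no third branch. In both cases, we contradict (A) with $s_k$ equal to half the distance from $z_k$ to the nearer endpoint.

Otherwise $P_k'$ lies on a branch with direction $e'\ne-e_1$, where $e'\cdot e_1\le-\frac12$. By symmetry, assume $|P_k|\le|P_k'|$, and rescale by $|P_k|$. The arcs converge to a segment from $e_1$ to $se'$ with $s\ge1$, or to the half-line from $e_1$ in direction $e'$. The limit has length at least $\sqrt3$, and its direction $\tau$ from $e_1$ satisfies $\tau\cdot e_1\le-\frac12$. Orient the path through $0$ along the two rays like the arcs.

If the leg on $e_1$ is costless, we apply (17) to the segment between $e_1$ and $e_1+\tau$. We get

$$1\le|e_1/2+\tau|\le\sqrt3/2.$$

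If the leg on $e'$ is costless, (17) gives $\sqrt3\le1$ in case of a segment. In case of a half-line, a piece of length three gives $3\le2$. All of these are false.

*Long arcs with limit direction $e_1$.* Choose $z_k\in C$ on the branch with $z_k\to0$ and $|P_k|/|z_k|\to0$. This contradicts (A) with $s_k=|z_k|/2$.

*Long arcs with limit direction $-e_1$.* If all branches have direction $\pm e_1$, we contradict (A) with $z_k=0$ and $s_k=|P_k|/2$. Otherwise there is a branch with direction $e'$ as above. Rescaled by $|P_k|$, the arcs converge to the half-line from $e_1$ through $0$. If the leg on $e_1$ is costless, (17) for the segment between $e_1$ and $0$ gives $1\le0$. If the leg on $e'$ is costless, (17) for the segment between $0$ and $-e_1$ gives $1\le|e'/2+e_1|\le\sqrt3/2$. □

### 2.7. Complete local description of the edge set

We state the main result in the normalization (2). For (1), contrasts are to be multiplied by $\gamma/\alpha$.

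**Theorem 2.8.** *Let $\Omega\subset\mathbb R^2$ be bounded and open, let $f\in L^\infty(\Omega)$, and let $u$ be a minimizer with edge set $C$. Near any $z\in C$, the set $C$ is the union of one, two or three Lipschitz arcs which start at $z$ and are otherwise disjoint. Moreover:*

*(i) Each arc is a graph over a ray, with Lipschitz constant tending to zero at $z$.*

*(ii) The angles between these rays are at least 120°. In case of three arcs, they equal 120°.*

*(iii) Along each arc, the contrast has an essential limit $m\ge1$ at $z$. In case of one arc, $m\le2\pi/3$.*

*In particular, crack tips and triple junctions do not accumulate in $\Omega$, and each compact subset of $\Omega$ meets only finitely many components of $C$. There are at most countably many corners.*

**Proof.** Let $z=0$, and fix a branch. The main task is to show that its gaps do not accumulate at $0$.

*Step 1: passages.* Let $b>0$ be small with $z_b\in C$, and put $S=C\cap\{z_x:0<x<b\}$. Follow a level curve from a point of $S$, in both directions, until it reaches $0$ or $z_b$ or enters a side arc. Each level has a bounded number of side arcs, because they are long. We call the resulting subcurve a *passage*.

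By lemma 2.7, a passage consists of points of $C$ on the branch and of bridges. A bridge is almost horizontal, so it stays in the vertical strip over its gap. Since level curves are simple, a passage visits exactly the points of $S$ between its ends, and it crosses each gap between them.

For small $b$, no passage has side arcs at both ends. To see this, let $\tau,\tau'$ be the directions of two such arcs. Extend the passage by a length $\sqrt b$ along each of them, and compare with the chord. By (12),

$$2\sqrt b\le|\tau-\tau'|\sqrt b+O(b),$$

so $\tau+\tau'=o(1)$ as $b\to0$. By transversality, one arc leaves upwards and the other downwards. Apply lemma 2.1(ii) at the scale of each foot. It shows that their common level is close to the values of $u_0$ on both sides of the ray. These values differ by at least one, a contradiction.

Thus there are three kinds of passages, which we distinguish regardless of orientation. *Through passages* join $0$ and $z_b$. *Exits* join $0$ and a foot. *Entries* join a foot and $z_b$. Let $m_0$ be the weight of the through passages. Let $\phi_{\rm ex}$ and $\phi_{\rm en}$ be the finite measures on $(0,b)$ which record the feet of exits and entries. We write $|\phi_{\rm ex}|$ and $|\phi_{\rm en}|$ for their masses. For almost every $z_x\in S$,

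$$[u](z_x)=m_0+\phi_{\rm ex}((x,b))+\phi_{\rm en}((0,x)). \tag{18}$$

So the contrast has the essential limit $m=m_0+|\phi_{\rm ex}|\ge1$ at $0$.

*Step 2: the weight in a gap.* Suppose that the bridges over a gap have weight $\eta$, and that their common chord $\Sigma$ has length $d$. We replace them by $\Sigma$. Then (13), with no part of $C$ removed, gives $\eta d\le d+c\eta d^3$. Hence $\eta\le1+cd^2$.

Assume from now on that gaps accumulate at $0$. A gap close to $0$ is crossed by passages of weight at least $m-o(1)$. Hence $m=1$. If $b$ is the right end of a gap, this gap is crossed by all through passages and all entries. Therefore

$$m_0+|\phi_{\rm ex}|=1,\qquad|\phi_{\rm en}|\le|\phi_{\rm ex}|+cb^2. \tag{19}$$

Let $\bar d=\limsup_{x\to0}G(x)/x$. We let $b\to0$ along right ends of gaps with $G(b)/b\to\bar d$. This is possible because $G(x)/x$ is non-decreasing inside a gap, and $G$ increases only in gaps. All error terms below are uniform over the passages.

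*Step 3: the cost of avoiding $S$.* Consider a side arc with foot $z_x$, $x\le b$, and direction $\tau$. Let $Z$ be its point at arc length $\sqrt b$ from the foot. Then

$$|Z-z_y|=|Z-z_x|-(y-x)\,\tau\cdot e_1+o(b)\qquad\text{for }0\le y\le b. \tag{20}$$

The closed curves in the following comparisons have length $O(\sqrt b)$ and stay within $O(b)$ of a line. Thus $\|\omega\|_1=o(b)$.

We first use these estimates with $x$ in place of $b$. We reroute the initial piece of the side arc along the branch to $0$, and from there straight to $Z$. By (12) and (20),

$$-\tau\cdot e_1\le G(x)/x+o(1). \tag{21}$$

Next, we extend each entry and each exit to its point $Z$. We replace an extended entry by $[Z,z_b]$, and an extended exit by $[0,Z]$. Let $\Delta$ be the length of the new segment minus the value of $L$ on the old curve. An entry has length at least $G(b)-G(x)$ outside $C$, and an exit has at least $G(x)$. So (20) gives

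$$\begin{aligned}\Delta_{\rm en}&\le-(b-x)\,\tau\cdot e_1-G(b)+G(x)+o(b),\\ \Delta_{\rm ex}&\le x\,\tau\cdot e_1-G(x)+o(b).\end{aligned} \tag{22}$$

*Step 4: the case $\bar d=1$.* Here $G(b)=b-o(b)$. By transversality and $G(x)\le x$, we get

$$\Delta_{\rm en}\le-\kappa(b-x)+o(b).$$

On the other hand, $\Delta_{\rm en}\ge-o(b)$ by (12). So no entry has its foot in $(0,b/2)$. By (18) and (19), $[u]\le1$ on the part of $S$ over $(0,b/2)$. This part has positive length, which contradicts (6).

*Step 5: the case $\bar d<1$.* Now $\ell=\mathcal H^1(S)$ is at least $cb$. By (21), (22) and the choice of $b$,

$$\Delta_{\rm en}\le b\Big(\frac{G(x)}x-\frac{G(b)}b\Big)+o(b)\le o(b).$$

By transversality,

$$\Delta_{\rm ex}\le(1-\kappa)(x-G(x))+o(b)\le(1-\kappa)\ell+o(b).$$

We apply (13) to all extended entries and exits, removing $S$ from the edge set. The through passages contribute $m_0\ell$ to $\int_S[u]\,\mathrm d\mathcal H^1$. The contributions of the other passages cancel against the left-hand side. We obtain

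$$(1-m_0)\ell\le(1-\kappa)\ell\,|\phi_{\rm ex}|+o(b)\big(|\phi_{\rm en}|+|\phi_{\rm ex}|\big).$$

Since $1-m_0=|\phi_{\rm ex}|$, this means that $|\phi_{\rm ex}|\le o(1)|\phi_{\rm en}|$. By (19), $|\phi_{\rm en}|\le cb^2$. Then (18) gives $[u]\le1+cb^2$ on $S$, and (6) gives $\ell\le cb^2$. For small $b$, this contradicts $\ell\ge cb$.

*Step 6: conclusion.* We have shown that every branch is contained in $C$ near $0$. Together with proposition 2.4 and theorem 2.3, this proves the local description, (i) and (ii).

Counting the passages in (18) with orientation shows that the signed jump also converges at $0$. Under blow-up, the branch alone accounts for the limit energy near its ray, so the remaining part of $Du$ tends to zero there. Hence $m$ is the jump of $u_0$ across the ray. If there is only one branch and $m>1$, its ray is the only heavy ray. Theorem 2.3 then gives $m\le2\pi/3$.

Finally, all points of $C$ close to $z$, other than $z$, have exactly two arcs. By (i), their angles tend to 180° as they approach $z$. So for each $\varepsilon>0$, the corners with angle below $180°-\varepsilon$ do not accumulate in $\Omega$. This proves the last assertions. □

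## 3. Examples and applications

We show that the singularities allowed by theorem 2.8 appear in actual denoising problems. We then pass to indirect measurements.

### 3.1. Corners and crack tips

A minimal cone is optimal only for its own boundary values. We next construct data for which a cone is the unique minimizer without any boundary condition.

**Theorem 3.1.** *Let $\alpha,\gamma>0$ and $q=1$. For each of the following configurations, there are a disc $\Omega$ and data $f\in L^\infty(\Omega)$ such that the minimizer $u$ of (1) is unique and its edge set has that configuration:*

*(i) two radii meeting at a prescribed angle in $(120°,180°)$;*

*(ii) one radius with a prescribed constant contrast in $(\frac\gamma\alpha,\frac{2\pi}3\frac\gamma\alpha)$.*

**Proof.** Enlarging the disc has the same effect as increasing $\lambda$. So we consider (2) on the unit disc with large $\lambda$. Suppose that $u_0$ is a minimal cone with $\nabla h_Q=p(u_0)$. Suppose further that $p:\mathbb R\to\mathbb R^2$ has a Lipschitz derivative and satisfies $|p(t)-p(s)|\le\min(1,|t-s|)$.

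For $v\in BV(B_1)$, the field $(\mathrm{id}-z\otimes z)p(v)$ has zero normal trace. Its divergence is $(\mathrm{id}-z\otimes z):Dp(v)-3z\cdot p(v)$. The matrix has operator norm at most one, so (8) gives

$$F(v)\ge\int_{B_1}3z\cdot p(v)+\frac\lambda2(v-f)^2\,\mathrm dz.$$

Equality holds for $u_0$, because $D^2h_Q=e_\theta\otimes e_\theta\,\mu_{u_0}$. We choose

$$\lambda>3\operatorname{Lip}(p'),\qquad f(z)=u_0(z)+\frac3\lambda\,z\cdot p'(u_0(z)). \tag{23}$$

Then the integrand is strictly convex in $v$ and minimal at $v=u_0(z)$. Hence $u_0$ is the unique minimizer. It remains to construct $p$.

For (i), let the angle be $\pi-\psi$, where $0<\psi<\pi/3$. Let $Q$ be the unit sector with polar angles in $[0,\psi]$. Put

$$U(\theta)=3+\min(\max(\theta,0),\psi)\quad\text{for }-\frac\pi2<\theta<\psi+\frac\pi2,$$

and $U=0$ on the rest of the circle. Let $p=\rho\,(\cos\vartheta,\sin\vartheta)$, with smooth non-decreasing 1-Lipschitz functions $\rho$ and $\vartheta$. We require $\rho=0$ for $t\le0$ and $\rho=1$ for $t\ge2$. The function $\vartheta$ equals $t-3$ on $[3,3+\psi]$, is constant for $t\le2$ and for $t\ge5$, and varies by at most $\pi/3$. Then $|p'|\le1$, and the range of $p$ has diameter one.

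For (ii), let $Q_0$ be a unit segment or the arch over it. For $0<\varepsilon\le\frac12$, the set

$$Q'=(1-2\varepsilon)Q_0+\varepsilon\overline{B_1}$$

has diameter one and a $C^{1,1}$ boundary. Let $p$ be a periodic arc length parametrization of $\partial Q'$. The line through the base of $(1-2\varepsilon)Q_0$ meets $Q'$ in a unit chord. Let $Q$ be the part of $Q'$ on the side of the arch, or either half in case of the segment.

Define $U(e)$ as the arc length parameter of $\nabla h_Q(e)$ on the part of $\partial Q'$ that bounds $Q$. The resulting cone has exactly one heavy ray. Its jump is

$$(1-2\varepsilon)+\pi\varepsilon\qquad\text{or}\qquad(1-2\varepsilon)\frac{2\pi}3+\pi\varepsilon,$$

respectively. These values cover $(1,2\pi/3)$. □

The case $\varepsilon=\frac12$ gives an explicit crack tip. For $\theta\in(-\pi,\pi)$, let

$$u_0=\frac12\min\Big(\max\Big(\theta,-\frac\pi2\Big),\frac\pi2\Big),\qquad f=u_0+\frac3\lambda\operatorname{sign}(z_2)\max(-z_1,0).$$

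For $\lambda>6$, $u_0$ is the unique minimizer of (2) on the unit disc. Its edge has contrast $\pi/2$ all the way to the tip, where the level lines spread out into a fan. For comparison, the jump of the classical crack tip for $q=2$ decays like the square root of the distance to the tip.

### 3.2. Linear inverse problems

Let $H\ne0$ be a bounded linear operator from $L^2(\Omega)$ to a Hilbert space. We replace the data term of (1) by $\|Hu-f\|^2$.

**Corollary 3.2.** *Let $q=1$ and $n=2$, and let $(u,C)$ minimize this functional. If $u$ and $H^*(Hu-f)$ are bounded, then, after removal of a null set, $C$ has the structure described in theorem 2.8, with contrasts measured in units of $\gamma/\alpha$.*

**Proof.** We use the surrogate functional known from iterative thresholding; see [13]. Add the non-negative term $\|H\|^2\|v-u\|_2^2-\|H(v-u)\|^2$, which vanishes at $v=u$. Then $(u,C)$ remains a minimizer. Up to a constant, the new data term is $\|H\|^2\|v-\tilde f\|_2^2$ with

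$$\tilde f=u-\|H\|^{-2}H^*(Hu-f)\in L^\infty(\Omega).$$

So theorems 2.2 and 2.8 apply. □

For deconvolution with a square integrable kernel, $H^*$ maps $L^2$ to $L^\infty$. In that case the corollary applies to every bounded minimizer.

## 4. Conclusion and outlook

For bounded data, we have determined the interior structure of planar Mumford–Shah edges with total variation penalty. As in the quadratic model, they form a locally finite graph with 120° junctions. In contrast to that model, they can have corners, and they end with positive contrast. The model thus has two thresholds: the contrast along an edge is at least $\gamma/\alpha$, and an edge can end inside the domain only where its contrast is at most $\frac{2\pi}3\gamma/\alpha$.

We have not treated the boundary of $\Omega$, nor the fine structure of edges in higher dimensions. The data in our examples are discontinuous, and it remains open whether corners also form for smooth data.

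## References

[1] Alberti G, Bouchitté G and Dal Maso G 2003 The calibration method for the Mumford–Shah functional and free-discontinuity problems *Calc. Var. Partial Differ. Equ.* **16** 299–333

[2] Alicandro R, Braides A and Shah J 1999 Free-discontinuity problems via functionals involving the $L^1$-norm of the gradient and their approximations *Interfaces Free Bound.* **1** 17–37

[3] Allard W and Almgren F 1976 The structure of stationary one dimensional varifolds with positive density *Invent. Math.* **34** 83–97

[4] Ambrosio L, Caselles V, Masnou S and Morel J-M 2001 Connected components of sets of finite perimeter and applications to image processing *J. Eur. Math. Soc.* **3** 39–92

[5] Ambrosio L, Fusco N and Pallara D 2000 *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford: Clarendon Press)

[6] Bouchitté G, Braides A and Buttazzo G 1995 Relaxation results for some free discontinuity problems *J. Reine Angew. Math.* **458** 1–18

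[7] Brancolini A, Rossmanith C and Wirth B 2016 Optimal micropatterns in 2D transport networks and their relation to image inpainting arXiv:1601.07402

[8] Buttazzo G, Pratelli A, Solimini S and Stepanov E 2009 *Optimal Urban Networks via Mass Transportation* (*Lecture Notes in Mathematics* vol 1961) (Berlin: Springer)

[9] Cherkashin D and Petrov F 2023 Branching points in the planar Gilbert–Steiner problem have degree 3 arXiv:2309.04202

[10] Deangelis F 2026 Solution of the Mumford–Shah conjecture arXiv:2609.26732

[11] De Giorgi E, Carriero M and Leaci A 1989 Existence theorem for a minimum problem with free discontinuity set *Arch. Ration. Mech. Anal.* **108** 195–218

[12] De Lellis C and Focardi M 2025 *The Regularity Theory for the Mumford–Shah Functional on the Plane* (Berlin: EMS Press)

[13] Fornasier M and Ward R 2010 Iterative thresholding meets free-discontinuity problems *Found. Comput. Math.* **10** 527–67

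[14] Hohm K, Storath M and Weinmann A 2015 An algorithmic framework for Mumford–Shah regularization of inverse problems in imaging *Inverse Problems* **31** 115011

[15] Kolmogorov V, Pock T and Rolínek M 2016 Total variation on a tree *SIAM J. Imaging Sci.* **9** 605–36

[16] Lawlor G and Morgan F 1994 Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms *Pacific J. Math.* **166** 55–83

[17] Lohmann J, Schmitzer B and Wirth B 2021 Formulation of branched transport as geometry optimization arXiv:2109.07820

[18] Maggi F 2012 *Sets of Finite Perimeter and Geometric Variational Problems* (Cambridge: Cambridge University Press)

[19] Mumford D and Shah J 1989 Optimal approximations by piecewise smooth functions and associated variational problems *Commun. Pure Appl. Math.* **42** 577–685

[20] OpenAI 2026 Interior regularity of planar Mumford–Shah minimizers, preprint, github.com/openai/math

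[21] Slepčev D 2014 Counterexample to regularity in average-distance problem *Ann. Inst. H. Poincaré Anal. Non Linéaire* **31** 169–84
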